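\documentclass[a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\APF}{\mathrm{APF}}
\newcommand{\smt}[1]{\mathsf{#1}}
\newcommand{\diff}{\smt{diff}}
\newcommand{\upd}[2]{\langle #1\lhd #2\rangle}
\newcommand{\code}[1]{\ulcorner #1\urcorner}

\title{Interpolation and the Meaning of \textsf{diff}\\
       in the Array Property Fragment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  Many software model checkers take their candidate invariants from Craig
  interpolants. The quantifier-free theory of arrays has interpolants once it
  is extended by a function $\diff$ that returns an index where two arrays
  differ. Hoenicke and Schindler showed that this does not carry over to the
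  alternation-free array property fragment. Their proof picks one particular
  $\diff$ function. For another one, their example does have an interpolant.

  We ask whether the meaning of $\diff$ on the arrays $\Z\to\Z$ can be chosen
  so that the whole fragment has interpolants. We give a problem with three
  arrays that has no interpolant for any $\diff$ that returns $0$ on equal
  arrays, nor for any Borel $\diff$. For unrestricted $\diff$, the question is
  independent of ZFC. Under the continuum hypothesis, some $\diff$ yields
  quantifier-free interpolants for all problems that share an array. After
  adding $\aleph_3$ Cohen reals, our problem has no interpolant for any $\diff$.
\end{abstract}

\section{Introduction}

Interpolation based model checkers~\cite{HJMM04,McM06} turn the proof that an
error path is infeasible into candidate invariants, which are then handed back
to an SMT solver. For this loop to work, the interpolants must stay inside the
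fragment that the solver supports.

For arrays, the usual way to achieve this is to extend the signature.
Bruttomesso et al.~\cite{BGR12} obtain quantifier-free interpolation by adding
a function $\diff$ that returns some index where two arrays differ. Later work
makes this function more informative. Ghilardi et al.~\cite{GGK21,GGKN22} let
it return the largest such index, and Raya and Ringeissen~\cite{RR26} use
iterated $\diff$ functions for componentwise relations. These results concern
fragments that do not contain the array property fragment of Bradley et
al.~\cite{BMS06}.

For the alternation-free array property fragment, Hoenicke and
Schindler~\cite{HS19} give a problem that has no interpolant even with $\diff$,
following an argument of Drews and Albarghouti for EPR~\cite{DA16}. In their
setting the meaning of $\diff$ is left open. An interpolant has to be correct
for every choice, so their proof is free to pick an unhelpful one. The designer
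of a theory is equally free to pick a helpful one, and we will see that this
suffices for their example. Is there a choice that suffices for the whole
fragment?

In this paper, we answer this question for the semantics of~\cite{HS19}, in
which the arrays are all functions $\Z\to\Z$. For each $k\geq 1$ we give an
interpolation problem with $k+1$ shared arrays. It has no interpolant in any
extension of the fragment by polynomially bounded integer-valued functions that
take at most $k$ arrays and are applied to ground terms
(Theorem~\ref{thm:poly}). For $k=2$ this covers every $\diff$ that returns $0$
on equal arrays. The same holds for extensions by Borel functions of any growth
(Corollary~\ref{cor:borel}). For arbitrary functions, the answer depends on set
theory. Under the continuum hypothesis (CH), there is a $\diff$ for which every
problem with a shared array has a quantifier-free interpolant, even if the
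problem itself mentions $\diff$ (Theorem~\ref{thm:ch}). It is also consistent
that our problem with three arrays has no interpolant for any $\diff$
(Theorem~\ref{thm:cohen}).

The first result is a reduction to multiparty communication complexity, where
we use known lower bound techniques~\cite{BNS92,Bei94,BVW07,CA08,She11}. The
independence result rests on the combinatorics of small uncountable cardinals
due to Sierpi\'nski~\cite{Sie34} and Kuratowski~\cite{Kur51}, which also
underlies the independence result of Ben-David et al.\ for
learnability~\cite{BHMSY19}.

\section{Notation and Basic Definitions}

We work with two sorts. The integers $\Z$ come with numerals and the symbols
$+,-,*,<,\leq$. The \emph{arrays} are all functions $\Z\to\Z$. The term $a[i]$
reads the array $a$ at index $i$, and $a\upd{i}{v}$ is the array that holds $v$
at $i$ and agrees with $a$ elsewhere. Apart from theory symbols, formulas
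contain only free constants of these two sorts, taken from a countable supply.

An \emph{extension} $\F$ is a set of further theory symbols. Each of them takes
arrays and integers as arguments, returns an integer, and has one fixed
interpretation. Predicates can be treated as functions with values $0$ and $1$.
The extension has \emph{width} at most $k$ if no symbol has more than $k$ array
arguments. A \emph{$\diff$ function} is a map $\delta$ from pairs of arrays to
integers with
\begin{equation}\label{eq:diff}\tag{$*$}
  s(\delta(s,t))\neq t(\delta(s,t))\quad\text{whenever } s\neq t\enspace.
\end{equation}
Interpreting the symbol $\diff$ by $\delta$ gives an extension of width $2$.
Note that \eqref{eq:diff} says nothing about $\delta(s,s)$. We call $\delta$
\emph{normal} if $\delta(s,s)=0$ for all $s$. The function in the proof
of~\cite{HS19} is normal, and normality is an axiom in~\cite{GGK21}.

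Given an extension, a pair $(A,B)$ of formulas is an \emph{interpolation
problem} if $A\land B$ is unsatisfiable. The free constants that occur in both
formulas are \emph{shared}. An \emph{interpolant} is a formula $I$ such that
$A$ implies $I$, $B$ implies $\lnot I$, and all free constants of $I$ are
shared. The symbols of the extension may always be used in $I$.

\section{The Array Property Fragment with \textsf{diff}}

An \emph{array property}~\cite{BMS06} has the form
$\forall\bar j.\ G(\bar j)\rightarrow C(\bar j)$. The guard $G$ is built with
$\land$ and $\lor$ from ground literals and the atoms
\[ j\leq t,\quad t\leq j,\quad j=t,\quad j\leq j',\quad j=j'\enspace, \]
where $t$ is ground and $j,j'$ are quantified. In the quantifier-free formula
$C$, a quantified variable $j$ occurs only in reads $s[j]$ from ground array
terms $s$, and these reads are not nested in other reads or stores. A tuple of
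integers \emph{violates} the property if it makes $G$ true and $C$ false.

As in~\cite{BM07,HS19}, the \emph{array property fragment} $\APF$ is the
Boolean closure of the array properties and the ground formulas. We write
$\APF(\F)$ if the symbols of $\F$ may occur in ground terms. For $\diff$, the
restriction to ground terms is automatic, since all array terms are ground.

\begin{example}\label{ex:hs}
  The counterexample of~\cite{HS19} is
  \[ A:\ \forall i.\ a[i]<b[x] \qquad\qquad
     B:\ \forall j.\ \lnot(a[y]<b[j])\enspace. \]
  Let $\delta(s,t)$ be an index $j$ such that $t(j)$ exceeds all entries of
  $s$, if there is one. The arrays differ at such an index, so we can complete
  $\delta$ to a normal $\diff$ function. With this meaning of $\diff$, the
  array property $\forall i.\ a[i]<b[\diff(a,b)]$ is an interpolant.

  In fact, any single $\APF$ problem whose shared constants are just two arrays
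  $a,b$ can be handled by some normal $\diff$ function. The arrays
  \[ a'=a\upd{0}{2a[0]}\upd{1}{2a[1]},\qquad
     b'=b\upd{0}{2b[0]+1}\upd{1}{2b[1]+1} \]
  determine $a$ and $b$, and they differ at both $0$ and $1$. Let
  $\delta(a',b')$ be $0$ if $A$ is satisfiable with these values of $a,b$, and
  $1$ otherwise. Then $\diff(a',b')=0$ is an interpolant.
\end{example}

To rule out all choices at once, we need a description of formulas that does
not depend on the meaning of the new symbols. Let $\F$ have width at most
$k\geq1$, and let $I\in\APF(\F)$ have no free constants other than the arrays
$\bar a=(a_0,\dots,a_k)$. We call $(a_0(j),\dots,a_k(j))$ the \emph{column} of
$\bar a$ at $j$.

We move equalities between arrays out of quantifiers by case distinction and
rewrite them as $\forall j.\ s[j]=t[j]$. Then $I$ is a Boolean combination of
ground integer atoms and array properties $\varphi_1,\dots,\varphi_q$ without
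array equalities. Let $t_1,\dots,t_u$ be its ground integer subterms, listed so
that each term comes after its subterms. The tuple of their values is the
\emph{transcript} of $\bar a$. For $\tau\in\Z^u$, let $\varphi_i^\tau$ result
from $\varphi_i$ by replacing each maximal ground integer subterm by its entry
in $\tau$. This formula contains no symbol of $\F$.

\begin{lemma}\label{lem:basic}
  \begin{enumerate}
  \item For each $i\leq u$ there are $r(i)\in\{0,\dots,k\}$ and a function
    $V_i$ such that $\bar a$ has transcript $\tau$ if and only if
    $\tau_i=V_i(\tau_1,\dots,\tau_{i-1},(a_r)_{r\neq r(i)})$ for all $i$.
  \item Let $\ell\geq 1$ exceed the absolute values in $\tau\in\Z^u$, and let
    $\bar j$ violate $\varphi_i^\tau$ in $\bar a$. Let $h$ be a non-decreasing
    map on the components of $\bar j$ with $h(j)=j$ for $|j|<\ell$,
    $h(j)\geq\ell$ for $j\geq\ell$, and $h(j)\leq-\ell$ for $j\leq-\ell$. If
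    for each component $j$ the column of $\bar a'$ at $h(j)$ is the column of
    $\bar a$ at $j$, then $h(\bar j)$ violates $\varphi_i^\tau$ in $\bar a'$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  An array term consists of one of the constants $a_r$ and a sequence of
  stores. Its value is determined by $a_r$ and its integer subterms. The top
  symbol of $t_i$ has at most $k$ array arguments, so it can be evaluated from
  the earlier terms and $k$ of the $k+1$ arrays. This gives Part~1.

  Part~2 is the usual projection argument~\cite{BMS06,HS19}. The map $h$ keeps
  true guard atoms true, and the guard is positive in them. All stores are at
  indices of absolute value below $\ell$, so every read keeps its value.
  \qed
\end{proof}

\section{Interpolation with Polynomially Bounded Functions}

We now present the problems that will be used for all our negative results.

\begin{example}\label{ex:main}
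  Let $k\geq1$ and abbreviate $\bigwedge_{r=0}^k a_r[j]\neq0$ by $N(j)$.
  Consider the formulas
  \begin{align*}
    A_k:\quad & 0\leq x\land N(x)\land a_0[x]>0\land
      \forall j.\ (0\leq j\land j\leq x-1)\rightarrow\lnot N(j)\\
    B_k:\quad & 0\leq y\land N(y)\land a_0[y]<0\land
      \forall j.\ (0\leq j\land j\leq y-1)\rightarrow\lnot N(j)\enspace.
  \end{align*}
  Both $x$ and $y$ must be the first non-negative index whose column contains
  no zero, and the formulas disagree on the sign of $a_0$ at this index. Hence
  $(A_k,B_k)$ is an interpolation problem in $\APF$. Its shared constants are
  $a_0,\dots,a_k$.

  A function of width $k$ always misses one of the arrays. It is in the
  position of a player in the number-on-the-forehead model of
  communication~\cite{CFL83}. An array property sees all arrays, but it only
  reports whether some pattern occurs.
\end{example}

We call a function \emph{polynomially bounded} if there is an exponent $e$ with
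the following property. For every $L\geq2$, if the array arguments vanish
outside $[-L,L]$, and their entries and the integer arguments lie in $[-L,L]$,
then the result lies in $[-L^e,L^e]$. Every normal $\diff$ function is
polynomially bounded with $e=1$. So is every predicate. Further examples are
functions that return, on arrays of finite support, the last differing index,
the maximum, the sum, or the number of non-zero entries (with default value
$0$). We make no assumption of computability.

\begin{theorem}\label{thm:poly}
  Let $k\geq 1$ and let $\F$ be an extension of width at most $k$ whose
  functions are all polynomially bounded. Then $(A_k,B_k)$ has no interpolant
  in $\APF(\F)$. In particular, $(A_2,B_2)$ has no interpolant in
  $\APF(\diff)$ for any normal $\diff$ function.
\end{theorem}

\begin{proof}
  Assume that $I$ is an interpolant. We first write $I$ as the sign of a short
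  sum of cylinder intersections. The rest of the proof combines known
  techniques. We turn the sum into a polynomial of constant degree, using the
  multiparty version~\cite{CA08} of Sherstov's pattern matrices~\cite{She11}.
  Then we show that this polynomial takes exponentially large values, following
  Beigel~\cite{Bei94}. Buhrman et al.~\cite{BVW07} use Beigel's argument in a
  similar way for two parties.

  \medskip

  Let $D_L$ be the set of tuples $\bar a$ that have entries in $\{-1,0,1\}$ and
  vanish outside $[0,L)$. A \emph{cylinder intersection} is a product
  $\chi_0\cdots\chi_k$ of functions $D_L\to\{0,1\}$ where $\chi_r$ does not
  depend on $a_r$. Cylinder intersections are closed under products. The
  \emph{weight} of a linear combination of them is the sum of the absolute
  values of its coefficients. We claim that there is a constant $c$ such that
  for every $L\geq2$ some linear combination $P$ of weight at most $L^c$
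  satisfies $P\geq1$ where $I$ is true and $P\leq-1$ where $I$ is false.

  By induction over the terms, there is an $e\geq1$, independent of $L$, such
  that all transcripts on $D_L$ have entries of absolute value below
  $\ell:=L^e$. So at most $(2\ell)^u$ transcripts occur. By
  Lemma~\ref{lem:basic}(1), the indicator $\chi^\tau$ of having transcript
  $\tau$ is a cylinder intersection.

  Suppose that $\varphi_i$ has $m$ quantified variables. Let
  $\nu_{\tau,i}(\bar a)$ be the number of tuples in $[-\ell,\ell]^m$ that
  violate $\varphi_i^\tau$ in $\bar a$. Whether $\bar j$ is such a tuple
  depends only on $\bar j$ and the columns at $\bar j$, and prescribing columns
  is a cylinder intersection. Hence $\nu_{\tau,i}$ is a sum of at most
  $((2\ell+1)3^{k+1})^m$ cylinder intersections. All columns at indices
  $|j|\geq\ell$ are zero. By Lemma~\ref{lem:basic}(2), we can move such indices
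  to $\pm\ell$, so $\varphi_i^\tau$ is false if and only if
  $\nu_{\tau,i}\geq1$.

  For $S\subseteq\{1,\dots,q\}$, evaluate $I$ with the ground atoms given by
  $\tau$ and with exactly the $\varphi_i$, $i\in S$, false. Let
  $\varepsilon_{\tau,S}$ be $1$ if the result is true and $-1$ otherwise. Define
  \[ P:=\sum_\tau\chi^\tau\sum_{S}\varepsilon_{\tau,S}
        \prod_{i\in S}\bigl(2^q\,\nu_{\tau,i}\bigr)\enspace. \]
  Its weight is polynomial in $L$. Let $\bar a$ have transcript $\tau$, and let
  $S_0$ index the properties that are false in $\bar a$. The non-zero summands
  at $\bar a$ are those for $\tau$ and $S\subseteq S_0$. There are fewer than
  $2^q$ proper subsets of $S_0$, and each contributes, in absolute value, at
  most $2^{-q}$ times as much as $S_0$. So $P(\bar a)$ is a non-zero integer
  with sign $\varepsilon_{\tau,S_0}$. This proves the claim.

  \medskip

  Next we construct the polynomial. For $n\geq3$, let
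  $M:=k\,n^{2^{k+1}}$ and $L:=nM^k$. There is an integer $d\geq1$, independent
  of $n$, such that $P$ has weight at most $n^d$. We take $n=gb$, where $b$
  depends only on $d$ and is fixed below, and $g$ is large. We cut $[0,L)$ into
  $n$ consecutive \emph{blocks} of length $M^k$, and collect these into $g$
  \emph{groups} of $b$ consecutive blocks. Block $i$ gets the sign
  $\sigma_i:=(-1)^{\lceil i/b\rceil}$ of its group. We label the indices of
  each block by $\{1,\dots,M\}^k$.

  Choose, independently and uniformly at random, a family
  $X=(X_1,\dots,X_n)$ of tables $X_i:\{1,\dots,M\}^k\to\{0,1\}$ and vectors
  $Y_1,\dots,Y_k\in\{1,\dots,M\}^n$. At the index with label $w$ in block $i$,
  let $a_0$ hold $\sigma_iX_i(w)$. For $r\geq1$, let $a_r$ hold $1$ if
  $w_r=Y_{r,i}$ and $0$ otherwise. Block $i$ contains a column without zero if
  and only if the bit
  \[ z_i:=X_i(Y_{1,i},\dots,Y_{k,i}) \]
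  is $1$. The vector $z$ is uniformly distributed on $\{0,1\}^n$. For
  $z\neq0$, let $\sigma(z)$ be $\sigma_i$ for the least $i$ with $z_i=1$. The
  arrays extend to a model of $A_k$ if $\sigma(z)=1$, and to a model of $B_k$
  if $\sigma(z)=-1$. Therefore the conditional expectation
  $Q(z):=\Ex[P\mid z]$ satisfies $\sigma(z)Q(z)\geq1$ for $z\neq0$. Moreover,
  $|Q|\leq n^d$.

  We expand $Q=\sum_S\hat Q(S)F_S$ over the sets $S\subseteq\{1,\dots,n\}$,
  where $F_S:=\prod_{i\in S}(1-2z_i)$ and $\hat Q(S)=\Ex[PF_S]$. The inequality
  of Babai, Nisan and Szegedy~\cite{BNS92} (see also~\cite[Sect.~4.2]{CA08})
  states that for every $\pm1$-valued function $F$ and every cylinder
  intersection $\chi$ in the variables $X,Y_1,\dots,Y_k$,
  \[ \bigl|\Ex[F\chi]\bigr|^{2^k}\leq
     \Ex_{Y^0,Y^1}\Bigl|\Ex_X\prod_{\omega\in\{0,1\}^k}
     F(X,Y_1^{\omega_1},\dots,Y_k^{\omega_k})\Bigr|\enspace, \]
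  where $Y^0,Y^1$ are independent copies of $(Y_1,\dots,Y_k)$. It applies to
  the summands of $P$, because $a_0$ depends only on $X$ and $a_r$ only on
  $Y_r$. Take $F=F_S$. If some $i\in S$ has $Y^0_{r,i}\neq Y^1_{r,i}$ for all
  $r$, then the product involves $2^k$ distinct entries of $X_i$, once each,
  and the inner expectation is $0$. The probability that there is no such $i$
  is at most $(k/M)^{|S|}$. Thus $|\Ex[F_S\chi]|\leq n^{-2|S|}$, which gives
  $|\hat Q(S)|\leq n^{d-2|S|}$ and
  \[ \sum_{|S|>d}|\hat Q(S)|\;\leq\;\sum_{s>d}n^{s}\,n^{d-2s}
     \;\leq\;\frac1{n-1}\;\leq\;\frac12\enspace. \]
  Hence $R:=\sum_{|S|\leq d}\hat Q(S)F_S$ is a multilinear polynomial in $z$ of
  degree at most $d$ with
  \begin{equation}\label{eq:R}
    \tfrac12\leq\sigma(z)R(z)\leq n^d+\tfrac12
    \qquad\text{for all } z\in\{0,1\}^n,\ z\neq0\enspace.
  \end{equation}

  \medskip

  It remains to choose $b$ and to refute \eqref{eq:R}. Let
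  $\lambda_0,\dots,\lambda_d$ be the Lagrange polynomials for the nodes
  $0,\dots,d$. By continuity, there is an integer $H\geq1$ with
  $\sum_i|\lambda_i(1/H)-\lambda_i(0)|\leq\frac12$. Let $b:=dH$. For every real
  polynomial $p$ of degree at most $d$ with $p(0)p(1)<0$, we get
  \[ |p(0)|<|p(1)-p(0)|
     =\Bigl|\sum_{i=0}^d\bigl(\lambda_i(1/H)-\lambda_i(0)\bigr)p(iH)\Bigr|
     \leq\tfrac12\max_i|p(iH)|\enspace. \]
  So $|p(t)|\geq2|p(0)|$ for some $t\in\{1,\dots,b\}$.

  Suppose that the first $1$ of $z$ lies in group $\gamma+1$, where
  $\gamma\geq 1$. For $0\leq t\leq b$, let $p(t)$ be the average of $R$ over
  the vectors obtained from $z$ by setting exactly $t$ bits of group $\gamma$.
  The average of a product of $s$ of these bits is $\binom ts/\binom bs$, so
  $p$ is a polynomial of degree at most $d$. By \eqref{eq:R}, $p(0)=R(z)$ and
  $p(1)$ have opposite signs. Hence there is a vector $z'$ with its first $1$
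  in group $\gamma$ and $|R(z')|\geq2|R(z)|$. Starting in the last group and
  repeating this step $g-1$ times, we obtain $2^{g-2}\leq(gb)^d+\frac12$. This
  is false for large $g$.
  \qed
\end{proof}

The proof uses only arrays of finite support, so the theorem also holds if the
semantics is restricted to these. The bound on the width cannot be raised: one
predicate on $k+1$ arrays can state that $A_k$ holds for some $x$.

\section{Interpolation with Arbitrary Functions}

Theorem~\ref{thm:poly} leaves open the $\diff$ functions that take large values
on equal arrays. Such a function can return a code for an array of finite
support. No integer code can identify an arbitrary array, however, as there are
uncountably many. Under CH, there is a way around this: among finitely many
arrays, there is one relative to which all the others have integer names.

We consider problems with at least one shared array. Otherwise there is no
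shared array term, and $\diff$ cannot occur in an interpolant at all.

\begin{theorem}\label{thm:ch}
  Assume CH. There is a $\diff$ function for which every interpolation problem
  in $\APF(\diff)$ with at least one shared array has a quantifier-free
  interpolant.
\end{theorem}

\begin{proof}
  We fix one part of $\diff$ in advance and use it to name arrays. The
  remaining values form a memory, which we fill in stages, one for each pair
  $(A,B)$. We cannot simply store the truth value of $A$, since $A$ may read
  the memory itself. Instead we store a decision tree, obtained by the argument
  of Blum and Impagliazzo for generic oracles~\cite{BI87}.

  \medskip

  Two arrays are in the same \emph{class} if they differ at finitely many
  indices. Classes are countable, so there is a map $\iota$ from arrays to
  integers that is injective on each class. By CH, we can well-order the
  classes such that each has countably many predecessors. We write $s\prec t$
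  if the class of $s$ precedes that of $t$. For each $t$, there are countably
  many $s\prec t$, and each of them differs from $t$ at infinitely many
  indices. So we can choose such an index $\eta_t(s)$ for each $s\prec t$ in
  such a way that $\eta_t$ is injective. We also fix a bijection
  $\pi:\Z^2\to\Z$.

  A \emph{cell} is a triple $(c,z,n)$ of an integer $c\geq2$, called its
  \emph{layer}, an array $z$, and an integer $n$. For a map $v$ from cells to
  integers, we define a $\diff$ function $\delta_v$. For $s\neq t$ there are
  three disjoint cases.
  \begin{itemize}
  \item If $s(0)=s(1)=0$ and $t(0)=t(1)=1$, then $\delta_v(s,t)$ is $0$ if
    $s\prec t$, and $1$ otherwise.
  \item If $s(0)=t(0)=0$ and $s\prec t$, then $\delta_v(s,t)=\eta_t(s)$.
  \item Otherwise, $\delta_v(s,t)$ is an index where $s$ and $t$ differ, chosen
    independently of $v$.
  \end{itemize}
  Thus \eqref{eq:diff} holds. If $s(0)\leq0$, let
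  $\delta_v(s,s)=\pi(s(1),s(2))$. If $s(0)=c\geq1$, there are unique $z$ and
  $n$ with $s=z\upd{0}{c}\upd{1}{\pi(n,\pi(z(0),z(1)))}$. Then $\delta_v(s,s)$
  is $\iota(z)$ for $c=1$, and $v(c,z,n)$ for $c\geq2$. Note that each value of
  $\delta_v$ depends on at most one cell.

  Writing $U(w)$ for $\diff(w,w)$, we define the terms
  \begin{align*}
    \smt{pair}(m,n)&:=U(z\upd{0}{0}\upd{1}{m}\upd{2}{n})
       \quad\text{for any array term } z\\
    \smt{cell}_c(z,n)&:=
       U(z\upd{0}{c}\upd{1}{\smt{pair}(n,\smt{pair}(z[0],z[1]))})\\
    \smt{cmp}(s,z)&:=\diff(s\upd{0}{0}\upd{1}{0},\,z\upd{0}{1}\upd{1}{1})\\
    \smt{name}(s,z)&:=\code{\smt{cmp}(s,z),\,
       \diff(s\upd{0}{0},z\upd{0}{0}),\,\smt{cell}_1(s,0)}\enspace.
  \end{align*}
  Here $\code{n_1,\dots,n_i}$ is an injective code for finite sequences,
  obtained by pairing the length $i$ with the nested pairs of the entries.
  Under $\delta_v$, the term $\smt{pair}$ computes $\pi$, the atom
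  $\smt{cmp}(s,z)=0$ expresses $s\prec z$, and $\smt{cell}_c(z,n)$ has the
  value $v(c,z,n)$ for $c\geq2$. The value of $\smt{name}(s,z)$ does not depend
  on $v$. Among the arrays $s$ with $z\not\prec s$, it determines $s$ once $z$
  is known: the first two entries determine the class of $s$, and the third
  entry is $\iota(s)$.

  \medskip

  We now regard the cells as unknowns. A \emph{definition} of a cell $e$ is an
  equation $e=e'$ where $e'$ is a cell or an integer. A \emph{state} is a
  solvable set of equations that consists of definitions, at most one per cell
  and only for cells in finitely many layers, and of finitely many further
  equations $e=n$ with $n\in\Z$, called \emph{pins}.

  Given a state, draw an arrow from each defined cell to its right-hand side.
  In this graph on cells and integers, each vertex has at most one outgoing
  arrow. So two vertices lie in the same connected component if and only if
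  their forward paths meet, and a component has at most one vertex without
  outgoing arrow, its \emph{sink}. A component is \emph{anchored} if it
  contains an integer or a pinned cell. A solution of the state is constant on
  each component. Its value is prescribed on the anchored components and can be
  chosen freely on each of the others.

  Every state has a layer that contains neither a defined cell nor the sink of
  a component with a pinned cell. We call such a layer \emph{fresh}. If we add
  arbitrary definitions for cells of a fresh layer, at most one per cell, the
  result is again a state. Indeed, a component that contains an integer has
  this integer as its sink, so no new arrow starts in an anchored component.
  The forward paths from anchored components are unchanged, and no two of these
  components are merged.

  \medskip

  Enumerate all pairs $(A,B)$ of formulas in $\APF(\diff)$ that share an array.
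  We start with the empty state and treat one pair at each stage. Let $\Gamma$
  be the current state, and let $q\geq1$ bound the number of $\diff$ terms in
  $A\land B$. These terms are ground. Hence, for given values of the constants,
  evaluating $A$ and $B$ under $\delta_v$ inspects at most $q$ cells, and the
  result is the same for every map that agrees with $v$ on those cells.

  \emph{Case 1:} $A\land B$ is satisfiable under $\delta_v$ for some solution
  $v$ of $\Gamma$. We pin the inspected cells to their values under $v$. Then
  $(A,B)$ is not an interpolation problem for any solution of the new state.

  \emph{Case 2:} There is no such solution. Fix values $\bar s$ for the shared
  constants. An \emph{$A$-certificate} is the restriction of a solution of
  $\Gamma$ to at most $q$ cells such that, for every map $v$ extending it, $A$
  is satisfiable at $\bar s$ under $\delta_v$. We define $B$-certificates in
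  the same way. Two partial maps \emph{clash} if they assign different values
  to cells in the same component of $\Gamma$. Every $A$-certificate clashes
  with every $B$-certificate. Otherwise one solution of $\Gamma$ would extend
  both, and since the constants outside $\bar s$ are local to $A$ or to $B$, we
  would be in Case~1.

  Consider the following procedure, which reads cells of a solution $v$ of
  $\Gamma$. An $A$-certificate is \emph{alive} if it does not clash with the
  values read so far. In each of $q$ rounds, the procedure picks an alive
  $A$-certificate, if there is one, and reads its cells. It adds arbitrary
  reads so that each round has exactly $q$. All choices are fixed functions of
  $\bar s$ and the values read. At the end, it accepts if and only if some
  $A$-certificate is alive.

  If $A$ is satisfiable at $\bar s$ under $\delta_v$, then some restriction of
  $v$ is an $A$-certificate. It stays alive, and the procedure accepts. If $B$
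  is satisfiable at $\bar s$ under $\delta_v$, then some restriction $\beta$ of
  $v$ is a $B$-certificate. An alive $A$-certificate can clash with $\beta$
  only in a component from which nothing has been read. So as long as one is
  alive, each round reads from a new component that meets the domain of
  $\beta$. There are at most $q$ such components. Therefore no $A$-certificate
  is alive after $q$ rounds, and the procedure rejects.

  We store this procedure in a fresh layer $c$. For integers $w_1,\dots,w_i$
  with $0\leq i<q^2$, let $\mathit{next}(\bar s,w_1,\dots,w_i)$ be the cell
  that is read after these values have been seen. For $i=q^2$, let it be the
  integer $1$ if the procedure accepts and $0$ otherwise. Let $\bar s$ consist
  of the arrays $a_1,\dots,a_m$ and the integers $\bar x$, and put
  \begin{align*}
    \smt{top}_r&:=\textstyle\bigwedge_{i<r}a_i\prec a_r\ \land\
                  \bigwedge_{i>r}\lnot(a_r\prec a_i)\\
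    K_r&:=\code{r,\smt{name}(a_1,a_r),\dots,\smt{name}(a_m,a_r),\bar x}\enspace.
  \end{align*}
  For each $\bar s$, exactly one $\smt{top}_r$ holds, and for this $r$ the
  values of $a_r$ and $K_r$ determine $\bar s$. For all $\bar s$, with this
  $r$, and all $w_1,\dots,w_i$ with $0\leq i\leq q^2$, we add the definition
  \[ (c,\,a_r,\,\code{K_r,w_1,\dots,w_i})
     =\mathit{next}(\bar s,w_1,\dots,w_i)\enspace. \]
  The left-hand sides are distinct, so we obtain a state. For $1\leq r\leq m$
  and $0\leq i\leq q^2$, define the shared terms
  $W_{r,i+1}:=\smt{cell}_c(a_r,\code{K_r,W_{r,1},\dots,W_{r,i}})$, and let
  \[ I:=\bigvee_{r=1}^m\bigl(\smt{top}_r\land W_{r,q^2+1}=1\bigr)\enspace. \]
  Let $v$ solve the new state. If $\smt{top}_r$ holds, then by induction
  $W_{r,1},\dots,W_{r,q^2}$ are the values that the procedure reads from $v$.
  So $I$ holds if and only if the procedure accepts. Since $v$ also solves
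  $\Gamma$, the quantifier-free formula $I$ is an interpolant under $\delta_v$.

  \medskip

  A set of equations between cells and integers is unsolvable only if finitely
  many of them connect two different integers. Hence the union of all states
  has a solution $v$, and $\delta_v$ is the required function.
  \qed
\end{proof}

The assumption in Theorem~\ref{thm:ch} cannot be dropped. For the facts about
forcing and absoluteness used below, we refer to~\cite{Jec03}.

\begin{theorem}\label{thm:cohen}
  Let $k\geq1$ and $\kappa\geq\aleph_{k+1}$. After adding $\kappa$ Cohen reals,
  there is no extension $\F$ of width at most $k$ for which $(A_k,B_k)$ has an
  interpolant in $\APF(\F)$.
\end{theorem}

\begin{proof}
  We choose $k+1$ generic arrays such that the value of a function on $k$ of
  them can be decided without saying anything about the remaining one. Filling
  that array with zeros, we decide the whole interpolant before the first
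  column without zero appears.

  We force with the finite partial maps $\kappa\times\N\to\{-1,0,1\}$. This
  forcing adds $\kappa$ Cohen reals, and its antichains are countable. For
  $\alpha<\kappa$, let $c_\alpha$ be the array that is given by row $\alpha$ of
  the generic map on $\N$ and is $0$ on negative indices. If the claim fails,
  there are a formula $I$, names for its finitely many symbols from $\F$, and a
  condition $p_0$ that forces $I$ to be an interpolant. We may assume that
  every condition forces these names to denote functions of the right rank. We
  use the notation of Lemma~\ref{lem:basic}.

  For each $i\leq u$, all integers $\tau_1,\dots,\tau_{i-1}$, and each family
  $(\beta_r)_{r\neq r(i)}$ of $k$ distinct ordinals below $\kappa$, fix a
  maximal antichain of conditions that decide the integer
  \[ V_i(\tau_1,\dots,\tau_{i-1},(c_{\beta_r})_{r\neq r(i)})\enspace. \]
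  For a set $S$ of $k$ ordinals, let $E(S)$ be the set of ordinals mentioned in
  the antichains for families with range $S$. This set is countable.

  We find a free set for $E$ as in~\cite{Kur51}. Take disjoint sets
  $Z_0,\dots,Z_k\subseteq\kappa$ with $|Z_r|=\aleph_{r+1}$ that avoid the
  ordinals mentioned in $p_0$. For $r=k,\dots,0$, pick $\alpha_r\in Z_r$
  outside $E(S)$ for all $k$-element subsets $S$ of
  $Z_0\cup\dots\cup Z_{r-1}\cup\{\alpha_{r+1},\dots,\alpha_k\}$. This is
  possible because at most $\aleph_r$ ordinals are excluded. Then
  \begin{equation}\label{eq:free}
    \alpha_r\notin E(\{\alpha_s\mid s\neq r\})\qquad\text{for all } r\enspace.
  \end{equation}
  From now on, $a_r$ is interpreted by $c_{\alpha_r}$.

  \medskip

  A condition is \emph{clean of length $\ell$} if it defines each of the rows
  $\alpha_0,\dots,\alpha_k$ exactly on $[0,\ell)$ and each of the resulting
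  $\ell$ columns contains a zero. The condition $p_0$ is clean of length $0$.
  Suppose that a clean condition $p$ decides the values
  $\tau_1,\dots,\tau_{i-1}$ of $t_1,\dots,t_{i-1}$. The antichain for $i$,
  these values, and $(\alpha_r)_{r\neq r(i)}$ contains a condition $p'$
  compatible with $p$. By \eqref{eq:free}, $p'$ does not mention
  $\alpha_{r(i)}$. We take $p\cup p'$ and fill the rows
  $\alpha_0,\dots,\alpha_k$ with zeros up to a common length. Each new column
  has a zero in row $\alpha_{r(i)}$. So the result is clean, and it decides
  $t_i$.

  After $u$ steps, we have a clean extension $p$ of $p_0$ that decides the
  transcript $\tau$. By appending zero columns, we can assume that its length
  $\ell\geq1$ exceeds the absolute values in $\tau$.

  \medskip

  Next we show that $p$ decides $I$. The ground atoms are decided by $\tau$.
  Let $\bar a^*$ be the tuple of arrays in the ground model that is zero on
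  negative indices, has the columns of $p$ on $[0,\ell)$, and afterwards cycles
  through all columns in $\{-1,0,1\}^{k+1}$. By genericity, each of these
  columns also occurs in $\bar a$ at infinitely many positive indices. So any
  finite set of indices $\geq\ell$ in one of the two tuples can be mapped to
  indices $\geq\ell$ in the other, preserving order and columns. If the generic
  filter contains $p$, the tuples agree below $\ell$. By
  Lemma~\ref{lem:basic}(2), $\varphi_i^\tau$ then holds in $\bar a$ if and only
  if it holds in $\bar a^*$. The latter does not depend on the generic filter.
  Hence $p$ forces $I$ or $p$ forces $\lnot I$.

  If we extend $p$ by the column $(1,1,\dots,1)$ at index $\ell$, we force
  $A_k$ with $x=\ell$, and thus $I$. If we extend it by $(-1,1,\dots,1)$, we
  force $B_k$ with $y=\ell$, and thus $\lnot I$. This is a contradiction.
  \qed
\end{proof}

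\begin{corollary}\label{cor:indep}
  If ZFC is consistent, then each of the following statements is independent of
  ZFC.
  \begin{enumerate}
  \item For some $\diff$ function, every interpolation problem in $\APF(\diff)$
    with a shared array has an interpolant in $\APF(\diff)$.
  \item For some $\diff$ function, $(A_2,B_2)$ has an interpolant in
    $\APF(\diff)$.
  \end{enumerate}
\end{corollary}

\begin{proof}
  The first statement implies the second. The first holds under CH by
  Theorem~\ref{thm:ch}, and the second fails after adding $\aleph_3$ Cohen
  reals by Theorem~\ref{thm:cohen}.
  \qed
\end{proof}

Theorem~\ref{thm:cohen} also has a consequence in ZFC itself. We give $\Z$ the
discrete topology and the arrays the product topology. The Borel functions then
include all functions that can be defined by quantifying over integers, no
matter how fast they grow.

\begin{corollary}\label{cor:borel}
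  Let $k\geq1$ and let $\F$ be an extension of width at most $k$ whose
  functions are all Borel. Then $(A_k,B_k)$ has no interpolant in $\APF(\F)$.
\end{corollary}

\begin{proof}
  Assume that $I$ is an interpolant, and fix Borel codes for the graphs of the
  functions in $I$. The statement that these codes define total integer-valued
  functions for which $I$ is an interpolant is $\Pi^1_1$ in the codes. By
  Mostowski's absoluteness theorem, it remains true after adding
  $\aleph_{k+1}$ Cohen reals. This contradicts Theorem~\ref{thm:cohen}.
  \qed
\end{proof}

\section{Conclusion}

A well-chosen $\diff$ function provides an interpolant for the known
counterexample in the array property fragment. We have shown that no normal or
Borel $\diff$ function does so for the whole fragment, and that three arrays
are enough to see this. Whether an arbitrary $\diff$ function can do so for all
problems with a shared array is not decided by ZFC. The function that we obtain
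under CH is not effective and does not lead to an interpolation procedure. It
shows that a counterexample for all $\diff$ functions cannot be established in
ZFC alone. We do not know whether the failure of CH is already enough to
establish one.

For the design of interpolating solvers, our results exclude a whole class of
repairs. If the fragment is to be repaired by integer-valued functions on
ground terms that are all polynomially bounded, or all Borel, then infinitely
many symbols are needed, and their number of array arguments must be unbounded.
Array-valued functions escape this argument, since a pointwise pairing function
can merge any number of arrays into one. Such operations are therefore a
natural candidate for a repair with a finite signature.

\end{document}
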